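\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{alg}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\En}{\mathcal{E}_n}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Haus}{\operatorname{Haus}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Confidence Regions for Ridges at a Fixed Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct a confidence region for the ridge of an unsmoothed density that is valid for every sample size, in every dimension and codimension. It rests on a weak form of the log-concavity of Gaussian weighted densities used by Str\"ahl (2020), with one bandwidth that stays fixed. Under this constraint no informative region exists for the ridge defined by Hessian eigenvectors, so we define the ridge by the gradient flow. The region shrinks to this ridge for every density in the class, without differentiability or eigengap conditions. At filaments of unknown width and cross-section its accuracy is given by an explicit modulus, uniformly down to the resolution limit of noiseless manifold estimation. At each such density, no valid region improves on this modulus by more than a logarithmic factor. For ridges of constant height it is optimal up to a constant.
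\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{From Height Ridges to Flow Ridges}

Let $f$ be a density on $\R^d$ and $\ell=\log f$. The usual ridge in statistics is the \emph{height ridge}; see \cite{OE}. A point $x$ belongs to the $s$-dimensional height ridge if the $d-s$ smallest eigenvalues of $D^2\ell(x)$ are negative and their eigenvectors are orthogonal to $\nabla\ell(x)$.

Genovese et al.\ \cite{GPVW} estimate height ridges by kernel smoothing, at the rate $(\log n/n)^{2/(d+8)}$ for a fixed density with five derivatives. Chen et al.\ \cite{CGW15} give a bootstrap confidence region for the ridge of the smoothed density. Qiao \cite{Q21,Q23} gives regions for the ridge of $f$ itself. These are asymptotic, require more than two derivatives, and use a bandwidth tending to zero. Qiao and Yao \cite{QY} treat a manifold blurred by Gaussian noise of vanishing size $\sigma$. They bound the distance from the kernel ridge to the manifold, with a bias term of order $h^2+\sigma^2$.

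Str\"ahl \cite{S} proposed to rely on a shape constraint. A smooth density becomes log-concave when it is multiplied by a sufficiently narrow Gaussian kernel. His algorithm projects the weighted sample on a line and moves to the mode of a log-concave fit. In his experiments the result hardly depends on the bandwidth. Three questions remain. Can a ridge be recovered without letting the bandwidth tend to zero? Can his pointwise uncertainty intervals be replaced by a confidence region? Can this be done in codimension larger than one?

For height ridges, the shape constraint does not permit an informative confidence region (Theorem~\ref{thm:height}). We therefore use the other classical notion of ridge, the skeleton formed by gradient lines that start at critical points. It is used for the cosmic web in \cite{Sou} and studied with kernel estimators in \cite{CGW17}. For this \emph{flow ridge} we answer all three questions with a single procedure.
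\begin{itemize}
\item It has finite-sample coverage, and it is consistent for every density in the class (Theorem~\ref{thm:cover}).
\item It locates smooth networks with junctions to within $(\log n/n)^{1/(d+4)}$ (Theorem~\ref{thm:network}).
\item It adapts to the width and the cross-section of a filament, with constants that depend on neither (Theorem~\ref{thm:filament}). Its accuracy is optimal at each such density, up to at most a logarithmic factor (Theorem~\ref{thm:lower}).
\end{itemize}
We know of no earlier finite-sample confidence region for an unsmoothed ridge.

Several ingredients have precedents. Confidence envelopes under shape constraints were built from multiscale tests in \cite{HS,D03,WASB}. Densities that are log-concave after Gaussian weighting appear in \cite{W02}. Curvature bounds that grow with the gradient come from nonsmooth analysis \cite{Pol}, and attractors of perturbed flows are studied in \cite{KK}. Optimality at each individual function, proved by truncation, follows the approach of \cite{CLX}.

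\subsection{Ridge Definition}

\paragraph{Notation.}
Balls $B(x,r)$ are closed, $S\oplus r=\{x:\dist(x,S)\le r\}$, and $\Haus$ is the Hausdorff distance. We fix a bandwidth $h>0$, a level $\lambda>0$ and a compact search window $W\subset\R^d$.

\paragraph{The shape constraint.}
For $x,p\in\R^d$ and $v\in\R$ put
\[
Q_{x,v,p}(y)=v+p^\top(y-x)+\frac{1+h|p|}{2h^2}\,|y-x|^2 .
\]
Let $\F$ be the class of positive, locally Lipschitz densities with the following property.
\begin{itemize}
\item[(S)] For every $x\in W\oplus h$ there is a $p$ such that $\ell\le Q_{x,\ell(x),p}$ on $B(x,h)$.
\end{itemize}
No bound on the Lipschitz constant is imposed, and the class grows as $h$ decreases.

Condition (S) holds if $f$ times a Gaussian kernel of bandwidth $h$ is log-concave, which is the property behind \cite{S}. In that case the term $h|p|$ is not needed. This term matters for thin filaments. A curved filament of width $\sigma$ becomes log-concave only after weighting with a bandwidth that vanishes with $\sigma$. In contrast, it satisfies (S) with a bandwidth independent of $\sigma$; see Section~\ref{sec:profiles}.

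\paragraph{Height ridges.}
The following result applies equally to the covariance ridge of \cite{S}, whose directions are eigenvectors of $D^2\ell$ when there is an eigengap.

\begin{thm}\label{thm:height}
Let $1\le s<d$. Suppose that a random set $\tilde R$, computed from $n$ observations, contains the part in $W$ of the $s$-dimensional height ridge with probability at least $1-\alpha$, for every $C^2$ density in $\F$. Let $f$ be a positive $C^2$ density satisfying (S) with $2h$ in place of $h$. Then $\Pr_f(x\in\tilde R)\ge1-\alpha$ for every $x\in W$.
\end{thm}

\paragraph{Flow ridges.}
Let $\partial\ell(x)$ be the Clarke gradient, that is, the convex hull of all limits of gradients at points tending to $x$. A \emph{path} is a locally absolutely continuous map $\gamma:(-\infty,0]\to W$.

\begin{defi}
The \emph{ridge} $R(f)$ is the set of endpoints $\gamma(0)$ of paths that stay in $\{f\ge\lambda\}$ and satisfy $\gamma'(t)\in\partial\ell(\gamma(t))$ for almost all $t$.
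\end{defi}

The ridge does not depend on $h$. If $\ell$ is a smooth Morse function and $\{f\ge\lambda\}\subset W$, it consists of the critical points in $\{f\ge\lambda\}$ and the ascending gradient lines leaving them. A manifold of critical points with negative definite normal Hessian belongs to both kinds of ridge. In particular, both notions give the same circle for the circle data of \cite{S}. In general they differ.

\section{Algorithm}

We observe independent $X_1,\dots,X_n$ with density $f\in\F$, distribution $P$ and empirical distribution $P_n$.

\subsection{The Confidence Region}

\paragraph{Probabilities of ellipsoids.}
For $\alpha\in(0,1)$ put $D=(d+1)(d+2)/2$ and
\[
\beta_n=2\sqrt{\frac{D\log(2n+1)+\log(8/\alpha)}{n}} .
\]
Let $\En$ be the event that $|\sqrt{P_n(J)}-\sqrt{P(J)}|\le\beta_n$ for all ellipsoids $J$. By Lemma~\ref{lem:vc}, $\Pr(\En)\ge1-\alpha$. On $\En$, the probability $P(J)$ lies between
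\[
\underline P(J)=\bigl(\sqrt{P_n(J)}-\beta_n\bigr)_+^2\qquad\text{and}\qquad \overline P(J)=\bigl(\sqrt{P_n(J)}+\beta_n\bigr)^2 .
\]

\paragraph{Testing gradients.}
A triple $(x,v,p)$ is a candidate for a point, the value of $\ell$ there, and a slope as in (S). It can fail in two ways. Its paraboloid may leave too little room for the data. Or its value $v$ may force, through the shape constraint, more mass between $x$ and the data than was observed.

\begin{alg}\label{alg}
Input: the sample, $h$, $\lambda$, $W$ and $\alpha$.
\begin{enumerate}
\item Call $(x,v,p)$ \emph{majorizing} if $\int_J\exp Q_{x,v,p}\ge\underline P(J)$ for all ellipsoids $J\subset B(x,h)$.
\item For $x\in W$, $v\in\R$ and $z\in B(x,h)$, let $m_{x,v}(z)$ be the infimum of $v'$ over all majorizing triples $(z,v',p')$ with $Q_{z,v',p'}(x)\ge v$.
\item \emph{Accept} a majorizing triple $(x,v,p)$ with $x\in W$ and $v\ge\log\lambda$, unless there are an ellipsoid $J\subset B(x,h)$ and an affine function $L$ with $L\le m_{x,v}$ on $J$ and $\int_Je^L>\overline P(J)$.
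\item Let $\hat G(x)$ be the convex hull of all $p$ for which some $(x,v,p)$ is accepted.
\item Return the set $\hat R$ of endpoints of paths with $\gamma'(t)\in\hat G(\gamma(t))$ for almost all $t$.
\end{enumerate}
\end{alg}

\paragraph{Coverage and consistency.}
All our upper bounds are deterministic statements on $\En$. Hence $W$ and $\lambda$ may be chosen from the data, provided that the stated conditions hold for the chosen values.

\begin{thm}\label{thm:cover}
Let $f\in\F$.
\begin{itemize}
\item[(a)] For every $n$, $R(f)\subset\hat R$ on $\En$. Thus $\Pr_f(R(f)\subset\hat R)\ge1-\alpha$.
\item[(b)] For every $\eps>0$ there is a $\beta>0$ such that $\hat R\subset R(f)\oplus\eps$ on $\En$ whenever $\beta_n\le\beta$.
\end{itemize}
\end{thm}

With $\alpha=n^{-2}$, the Borel--Cantelli lemma gives $\Haus(\hat R,R(f))\to0$ almost surely whenever $R(f)\neq\emptyset$. The bandwidth stays fixed, and no bias remains.

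\subsection{Accuracy}

\paragraph{Smooth networks.}
The first rate does not require the ridge to be a manifold.

\begin{thm}\label{thm:network}
Let $f\in\F$ be $C^2$ with $R(f)\ne\emptyset$. Suppose that there are $c,r_0>0$ such that
\begin{equation}\label{eq:N}
\nabla\ell(x)^\top(x-y)\le-c\,|x-y|^2
\end{equation}
whenever $y$ is a point of $R(f)$ nearest to $x$ and $|x-y|\le r_0$. Then for sufficiently small $\beta_n$,
\[
\Haus(\hat R,R(f))\le C\beta_n^{2/(d+4)}\qquad\text{on }\En ,
\]
where $C$ does not depend on $n$ or $\alpha$.
\end{thm}

\paragraph{Filaments of unknown width and cross-section.}
A \emph{profile} is a convex, strictly increasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$. It describes the drop of $\ell$ across a filament. The \emph{width} $\sigma$ is defined by $\omega(\sigma)=1$. For constants $A\ge1$ and $c_0>0$ we consider the following conditions.
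\begin{itemize}
\item[(F1)] $M$ is a compact $C^2$ submanifold without boundary, of dimension $1\le s<d$ and reach at least $20h$. With $f_*=\min_Mf$ we have $\max_Mf\le Af_*$.
\item[(F2)] For each $y\in M$ there is a tangent vector $q_y$ with $|q_y|\le1/h$ such that, for $x\in B(y,3h)$ and $r=\dist(x,M)$,
\[
-\omega(r)-\frac{|x-y|^2}{20h^2}\;\le\;\ell(x)-\ell(y)-q_y^\top(x-y)\;\le\;-\omega(r/A)+\frac{|x-y|^2}{20h^2}.
\]
\item[(F3)] $\omega(r)\ge(r/(c_0h))^2$ for $r\le\sigma$.
\item[(F4)] $M\oplus\sigma\subset W\subset M\oplus c_0h$ and $3\le\log(f_*/\lambda)\le c_0\sqrt{h/\sigma}$.
\end{itemize}
Condition (F2) allows cross-sections that are asymmetric, are not differentiable, and change along $M$. Condition (F3) says that the filament is thin compared with $h$. Condition (F4) asks only for a crude choice of window and level. None of these conditions is needed for coverage, and the algorithm uses none of $s$, $\omega$, $\sigma$ and $A$.

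Define
\begin{equation}\label{eq:Psi}
\Psi(\eps)=f_*\,\eps^{d-s}\,\min\{h^2\omega(\eps),\,h\eps\}^{s/2}\,\omega(\eps)^2 .
\end{equation}
Up to constants, this is the mass of a box of thickness $\eps$ laid along the filament, times the squared drop of $\ell$ across the box. By convexity,
\begin{equation}\label{eq:scale}
\Psi(u\eps)\ge u^3\Psi(\eps)\qquad\text{for }u\ge1 .
\end{equation}

\begin{thm}\label{thm:filament}
There are $c_0,C>0$, depending only on $d$ and $A$, with the following property. If $f\in\F$ satisfies (F1--4), then $R(f)=M$. Moreover, if $\eps_n=\Psi^{-1}(\beta_n^2)$ satisfies $C\eps_n\le\sigma$, then
\[
M\subset\hat R\subset M\oplus C\eps_n\qquad\text{on }\En .
\]
\end{thm}

\paragraph{Optimality.}
Call a random set $\tilde R$ \emph{honest} if $\Pr_g(R(g)\subset\tilde R)\ge1-\alpha$ for all $g\in\F$. The next result bounds its accuracy at a given density $f$, so it also applies to regions tailored to that density.

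\begin{thm}\label{thm:lower}
Let $\tilde R$ be honest and $f\in\F$. In each of the following cases,
\[
\Pr\nolimits_f\bigl(\Haus(\tilde R,R(f))\ge\eps\bigr)\ge0.9-\alpha .
\]
\begin{itemize}
\item[(a)] (F1--4) hold, $\Psi(\sigma)\ge1/n$, and $\eps=c\,\Psi^{-1}(1/n)$.
\item[(b)] (F1--4) hold, $f$ is constant on $M$, $h^df_*\ge1$, $n\ge n_0$, $\Psi(\sigma)\ge\log n/n$, and $\eps=c\,\Psi^{-1}(\log n/n)$.
\item[(c)] $f$ is $C^2$, $n\ge n_0$, and $\eps=c\,n^{-1/(d+4)}$. There is an interior point $y_0$ of $W$ with $f(y_0)>\lambda$ and $\ell(x)\le\ell(y_0)+|x-y_0|^2/(20h^2)$ on $B(y_0,3h)$, and also $\nabla\ell(y_0)=0$. Finally, $\liminf_{t\downarrow0}t^{-1}\dist(y_0+tN,R(f))>0$ for some unit vector $N$.
\end{itemize}
In (a) and (b), the constants $c_0$, $c$ and $n_0$ depend only on $d$ and $A$. In (c), $c$ and $n_0$ do not depend on $n$ or $\tilde R$.
\end{thm}

For fixed $\alpha$ we have $\beta_n^2\asymp\log n/n$. Thus Theorem~\ref{thm:filament} is sharp up to a constant in case (b). By \eqref{eq:scale} it is sharp up to a factor $(\log n)^{1/3}$ in case (a).

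\section{Examples}

Throughout this section $k=d-s$, and $h$ and $\alpha$ are fixed.

\subsection{Filaments with a Given Profile}\label{sec:profiles}

Let $M$ be as in (F1), with reach $\tau$, and let
\[
\ell=a-\omega(\dist(\cdot,M))
\]
near $M$, where $a$ is $C^2$ and $\omega$ is any profile. Write $x=y+rN$ with $y\in M$, a unit normal $N$ and $r\le\tau/2$. Inequality \eqref{eq:ball} below and the convexity of $\omega$ give
\[
\ell(x')\le\ell(x)+p^\top(x'-x)+\bigl(\tfrac12\|D^2a\|_\infty+\omega'(r)/\tau\bigr)|x'-x|^2,\qquad p=\nabla a(x)-\omega'(r)N .
\]
Since $\omega'(r)\le|p|+\|\nabla a\|_\infty$, condition (S) holds for windows as in (F4) and all sufficiently small $h$. The threshold for $h$ does not depend on $\omega$. If $\nabla a$ is tangent to $M$ along $M$, then (F2) holds as well for small $h$.

Take $\omega(r)=(r/\sigma)^\nu$ with $1\le\nu\le2$, and $f_*\asymp\sigma^{-k}$. Solving \eqref{eq:Psi} gives
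\begin{equation}\label{eq:rate}
\eps_n\asymp\sigma\max\Bigl\{\Bigl(\frac{\log n}{n}\Bigr)^{\frac1{k+2\nu+\nu s/2}},\ \Bigl(\frac{\log n}{n\sigma^{s/2}}\Bigr)^{\frac1{k+2\nu+s/2}}\Bigr\},
\end{equation}
uniformly for $C(\log n/n)^{2/s}\le\sigma\le\sigma_0$.

For fixed $\sigma$, the exponent is $1/(d+4)$ at a rounded ridge ($\nu=2$) and $2/(2d-s+4)$ at a crease ($\nu=1$). At the lower end of the range, $\eps_n\asymp(\log n/n)^{2/s}$. This is the minimax rate for estimating a manifold from noiseless data \cite{KZ,AL}. One region with one bandwidth therefore covers the whole passage from ridge estimation to manifold estimation.

\subsection{Noisy Manifolds and Circle Data}

Let $X=Y+\sigma Z$, where $Z$ is standard Gaussian. Let $Y$ be independent of $Z$, with a positive $C^\infty$ density on a compact $C^\infty$ submanifold $M_0$ without boundary. Laplace's method with parameters gives, on a fixed tubular neighbourhood,
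\[
\ell(x)=-k\log\sigma-\frac{\dist(x,M_0)^2}{2\sigma^2}+a(x,\sigma^2),
\]
with $a$ smooth up to $\sigma=0$. By Section~\ref{sec:profiles}, (S) holds with $h$ independent of $\sigma$.

At $\sigma=0$, the vector field $\sigma^2\nabla\ell$ has $M_0$ as a normally attracting compact manifold of equilibria. By Fenichel's theorem \cite{Fen}, it persists for small $\sigma$ as an invariant manifold $M$ whose distance from $M_0$ in $C^2$ is $O(\sigma^2)$. Consequently:
\begin{itemize}
\item $\nabla\ell$ is tangent to $M$ along $M$;
\item $\ell|_M$ has bounded first and second derivatives;
\item along normals of $M$, and within $3h$ of $M$, the second derivative of $\ell$ is $-(1+O(h))/\sigma^2$.
\end{itemize}
So (F1--3) hold with $\omega(r)=(r/\sigma)^2$ for a small fixed $h$ and all small $\sigma$. Any fixed level $\lambda$ satisfies (F4) for small $\sigma$. Hence \eqref{eq:rate} applies with $\nu=2$.

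For the circle data of \cite{S}, $M$ is the circle on which $f$ is maximal. The region covers it with accuracy
\[
\sigma\max\bigl\{(\log n/n)^{1/6},\ (\log n/(n\sqrt\sigma))^{2/11}\bigr\}.
\]
By Theorem~\ref{thm:lower}(b), no region that is honest over $\F$ is of smaller order.

\subsection{Filament Networks}

Let $f$ be $C^2$ and $\{f\ge\lambda\}\subset W$. Suppose that $R(f)$ consists of finitely many gradient lines joining saddles to nondegenerate modes. Suppose also that $D^2\ell$ is negative definite on the normal spaces of these lines, including at the saddles. Any number of lines may meet at a mode.

If $y\in R(f)$ is nearest to $x$, then $\nabla\ell(y)^\top(x-y)=0$, because the gradient line through $y$ stays in $R(f)$. Taylor's formula now gives \eqref{eq:N}. Theorem~\ref{thm:network} thus applies to such networks in $\R^3$, including their junctions. Theorem~\ref{thm:lower}(c) applies at a saddle once $h$ is small.

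\subsection{Discussion}

The bandwidth in Algorithm~\ref{alg} only states a shape constraint. The amount and direction of averaging are determined by the data, through the family of all ellipsoids. This is why a fixed bandwidth causes no bias, and why the region can be honest and adaptive at once.

Several points remain open. The constants are large, and we have not analysed a discretization of the algorithm. A logarithmic gap remains for ridges of non-constant height. Theorem~\ref{thm:filament} does not cover widths below the noiseless resolution limit. Finally, optimality is relative to $\F$. Stronger assumptions, such as higher smoothness or known Gaussian noise, may permit smaller regions.

\appendix

\section{Auxiliary Results}

After rescaling space we may assume $h=1$, and we do so from now on.

\subsection{Standard Facts}

\begin{lem}\label{lem:vc}
$\Pr(\En)\ge1-\alpha$.
\end{lem}
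\begin{proof}
Ellipsoids are positivity sets of functions in a $D$-dimensional vector space. Hence they cut at most $(2n+1)^D$ subsets from $2n$ points. By the relative Vapnik--Chervonenkis inequalities \cite[Theorem~5.1]{BBL}, each of the bounds $P-P_n\le\beta_n\sqrt P$ and $P_n-P\le\beta_n\sqrt{P_n}$ holds for all ellipsoids with probability at least $1-\alpha/2$. Divide by $\sqrt P+\sqrt{P_n}$.
\end{proof}

\paragraph{Reach.}
Let $M$ be a compact $C^2$ manifold without boundary and with reach at least $\tau$. Let $y\in M$ and let $N$ be a unit normal at $y$. The open ball of radius $\tau$ about $y+\tau N$ misses $M$; see \cite{Fed}. For $x=y+rN$ with $0\le r<\tau$ and any $x'$, this gives
\begin{equation}\label{eq:ball}
\dist(x',M)\ge\tau-|x'-y-\tau N|\ge r+N^\top(x'-x)-\frac{|x'-x|^2}{2(\tau-r)} .
\end{equation}
Geodesics of $M$ have curvature at most $1/\tau$. Thus, for $w$ tangent at $y$,
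\begin{equation}\label{eq:tangent}
\dist(y+w,M)\le|w|^2/(2\tau).
\end{equation}

\paragraph{Clarke gradients.}
The map $x\mapsto\partial\ell(x)$ is upper semicontinuous and has compact convex values. It satisfies the mean value theorem, and $\partial\ell(x)$ contains every $q$ with $\ell(x')\le\ell(x)+q^\top(x'-x)+o(|x'-x|)$. See \cite[Chapter~2]{Cl}.

\subsection{Rejecting Triples}

All upper bounds rest on the next lemma. It says that if $\ell$ visibly drops between a point $y$ and a point on the segment from $y$ to $x$, then every slope accepted at $x$ reflects this drop.

\begin{lem}\label{lem:reject}
Assume $\En$. Let $x\in W$, $y\in\R^d$, $r=|x-y|$, $0<t\le1/2$ and $z_0=y+t(x-y)$. Let $0<\delta\le2$, and let $L$ be affine with gradient $q$. Let $E$ be an ellipsoid centred at $0$ with $B(0,b_0)\subset E\subset B(0,b)$ and $r+b\le1$. Put $\eta=2tr^2+8b^2$ and suppose that
\begin{itemize}
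\item[(i)] $\ell\ge L-\delta$ on $y+E$, and $\ell\le L-8\delta$ on $z_0+E$;
\item[(ii)] $\eta\le b_0/8$ and $(1+|q|)\eta\le2\delta$;
\item[(iii)] $\delta^2\operatorname{vol}(E)\,e^L\ge16e^{16}8^d\beta_n^2$ on $(y+E)\cup(z_0+E)$.
\end{itemize}
Then every accepted triple $(x,v,p)$ satisfies
\begin{equation}\label{eq:value}
v\le L(x)-3\delta/t .
\end{equation}
If in addition $(r+b)^2\le b_0$, it also satisfies
\begin{equation}\label{eq:slope}
(p-q)^\top(x-y)\le-\delta/t .
\end{equation}
\end{lem}

\begin{proof}
\emph{Step 1: probabilities.}
Let $J$ be a translate of $E/4$ or $E/8$ contained in $y+E$ or in $z_0+E$, and put $I=\int_Je^L$. By (iii), $2\beta_n\le\frac12e^{-8}\delta\sqrt I$. On $\En$, both $\sqrt{\underline P(J)}$ and $\sqrt{\overline P(J)}$ are within $2\beta_n$ of $\sqrt{P(J)}$. Since $\delta\le2$, condition (i) gives
\begin{equation}\label{eq:prob}
\underline P(J)\ge e^{-2\delta}I\ \text{ if }J\subset y+E,\qquad \overline P(J)\le e^{-7\delta}I\ \text{ if }J\subset z_0+E .
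\end{equation}

\emph{Step 2: majorizing triples.}
Write $\|g\|=\max_{w\in E}g^\top w$, so that $\|g\|\ge b_0|g|$. Let $(z,v',p')$ be majorizing, and suppose that $y+E\subset B(z,\rho)$ with $\rho\le1$. Put $g=p'-q$ and $\phi(x')=v'-L(z)+g^\top(x'-z)$. Then
\begin{equation}\label{eq:QL}
Q_{z,v',p'}(x')-L(x')\le\phi(x')+\tfrac12(1+|q|+|g|)\,|x'-z|^2 .
\end{equation}
Choose $w\in E$ with $g^\top w=\|g\|$, and let $J=y-\frac34w+\frac14E\subset y+E$. On $J$ we have $\phi\le\phi(y)-\frac12\|g\|$. By \eqref{eq:prob} and the majorizing property, $Q_{z,v',p'}-L\ge-2\delta$ somewhere on $J$. Therefore
\begin{equation}\label{eq:phi}
\phi(y)\ge-2\delta+\tfrac12\|g\|-\tfrac12(1+|q|+|g|)\rho^2 .
\end{equation}

\emph{Step 3: the value.}
Let $z\in z_0+E/8$, and let $(z,v',p')$ be majorizing with $Q_{z,v',p'}(x)\ge v$. By (ii),
\[
\tfrac12(1+|q|+|g|)\eta\le\delta+\|g\|/16 .
\]
We may take $\rho=tr+2b$ in \eqref{eq:phi}, and $\rho^2\le\eta\le1$. This gives $\phi(y)\ge-3\delta+\frac7{16}\|g\|$. Also $t|x-z|^2\le t(r+b)^2\le\eta$, so \eqref{eq:QL} gives
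\[
t\phi(x)\ge t(v-L(x))-\delta-\|g\|/16 .
\]
Since $\phi$ is affine and $t\le1/2$,
\[
\phi(z_0)=(1-t)\phi(y)+t\phi(x)\ge t(v-L(x))-4\delta+\tfrac5{32}\|g\| .
\]
Finally, $v'-L(z)=\phi(z)\ge\phi(z_0)-\|g\|/8$. Hence
\[
m_{x,v}\ge L+t(v-L(x))-4\delta\qquad\text{on }z_0+E/8\subset B(x,1).
\]
If $(x,v,p)$ is accepted, \eqref{eq:prob} forces $t(v-L(x))-4\delta\le-7\delta$. This is \eqref{eq:value}.

\emph{Step 4: the slope.}
Apply \eqref{eq:phi} to $(x,v,p)$ itself, with $\rho=r+b$. If $\rho^2\le b_0$, then $|g|\rho^2\le\|g\|$. Moreover, $\frac12(1+|q|)\rho^2\le\frac12(1+|q|)\eta/t\le\delta/t$. Thus
\[
v-L(x)-(p-q)^\top(x-y)=\phi(y)\ge-2\delta-\delta/t\ge-2\delta/t .
\]
Together with \eqref{eq:value} this gives \eqref{eq:slope}.
\end{proof}

\subsection{From Slopes to Regions}

\begin{lem}\label{lem:trap}
Let $S\ne\emptyset$ be compact and $r_1,c>0$. Suppose that every $x\in\hat R$ with $\dist(x,S)>r_1$ has a nearest point $y\in S$ such that $p^\top(x-y)\le-c|x-y|$ for all $p\in\hat G(x)$. Then $\hat R\subset S\oplus r_1$.
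\end{lem}
\begin{proof}
Let $\gamma$ be a path as in Algorithm~\ref{alg}. All its points lie in $\hat R$. The function $u(t)=\dist(\gamma(t),S)$ is bounded and locally absolutely continuous. If $y$ is nearest to $\gamma(t)$, then $u(t+t')\le|\gamma(t+t')-y|$, with equality at $t'=0$. Hence $u'\le-c$ almost everywhere on $\{u>r_1\}$. If $u(0)>r_1$, it follows that $u(t)\ge u(0)+c|t|$ for all $t\le0$. This contradicts boundedness.
\end{proof}

\section{Proofs}

\subsection{Ridges}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:height}}}]
Fix $x\in W$. Let $\Pi$ be the projection on a $(d-s)$-dimensional subspace orthogonal to $\nabla\ell(x)$. Choose $K>0$ so large that $H=D^2\ell(x)+K(I+\Pi)$ is positive definite.

Take a smooth nonincreasing function $g$ on $[0,\infty)$ that equals $g(0)-t^2/2$ near $0$, vanishes for large $t$, and has $g''\le1/(2\|H\|)$. Such a function exists, because its derivative may return to zero as slowly as we like. The function
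\[
\psi_\rho(y)=\rho^2g\bigl(|H^{1/2}(y-x)|/\rho\bigr)
\]
satisfies $\nabla\psi_\rho(x)=0$, $D^2\psi_\rho(x)=-H$ and $D^2\psi_\rho\preceq I/2$. For small $\rho$ also $|\nabla\psi_\rho|\le1/2$.

Let $f_\rho\propto fe^{\psi_\rho}$. Consider a point where $\ell$ has gradient $p$ and $\log f_\rho$ has gradient $\tilde p$. There $\log f_\rho$ is majorized on the unit ball by a tangent paraboloid with Hessian $(\frac14+\frac12|p|+\frac12)I\preceq(1+|\tilde p|)I$. So $f_\rho\in\F$.

The Hessian of $\log f_\rho$ at $x$ is $-K(I+\Pi)$, so $x$ lies on the height ridge of $f_\rho$. Thus $\Pr_{f_\rho}(x\in\tilde R)\ge1-\alpha$. As $\rho\to0$, $f_\rho\to f$ in $L^1$, and the claim follows.
\end{proof}

\subsection{Algorithm}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:cover}}}]
(a) Call $(z,\ell(z),p)$ \emph{true} if it satisfies the inequality in (S). On $\En$ every true triple is majorizing.

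Let $x\in W$. At each $z\in B(x,1)$ there is a true triple, and its paraboloid is at least $\ell(x)$ at $x$. Hence $m_{x,\ell(x)}\le\ell$ on $B(x,1)$. If $f(x)\ge\lambda$, every true triple at $x$ is therefore accepted.

At a point of differentiability, the slope in (S) is the gradient. Limits of true triples are true. So $\partial\ell(x)\subset\hat G(x)$ for all $x\in W\cap\{f\ge\lambda\}$, which proves (a).

(b) Fix $x_0\in W$, a unit vector $u$ and $\theta>0$. Put $\psi=\max\{p^\top u:p\in\partial\ell(x_0)\}$. We claim that, for $x$ near $x_0$ and small $\beta_n$, all accepted triples satisfy
\begin{equation}\label{eq:usc}
p^\top u\le\psi+2\theta\qquad\text{and}\qquad v\le\ell(x_0)+\theta .
\end{equation}

Near $x_0$, the function $\ell$ increases in direction $u$ at rate at most $\psi+\theta$. Apply Lemma~\ref{lem:reject} with $y=x-ru$, $t=1/2$, $q=(\psi+2\theta)u$, $L(y)=\ell(y)$ and $\delta=\theta r/18$. Take $E=B(0,\delta/K)$, where $K$ is a local Lipschitz constant of $\ell-L$. Then $(\ell-L)(z_0)\le-9\delta$, so (i) holds.

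Both $\delta$ and $b_0=b$ are proportional to $r$, while $\eta=O(r^2)$. So (ii) and $(r+b)^2\le b_0$ hold for a small fixed $r$. Condition (iii) then holds for small $\beta_n$. The lemma yields \eqref{eq:usc}, because $L(x)=\ell(x)+O(r)$.

Now suppose that (b) fails. Then there are samples in $\En$ with $\beta_n\to0$, and corresponding paths $\gamma_n$ with $\gamma_n(0)\notin R(f)\oplus\eps$. By \eqref{eq:usc} and the compactness of $W$, the sets $\hat G(x)$ are eventually uniformly bounded. Along a subsequence, $\gamma_n$ thus converges locally uniformly to a Lipschitz path $\gamma$.

If $f(\gamma(t))<\lambda$, then by \eqref{eq:usc} $\hat G$ is eventually empty near $\gamma(t)$. This is impossible, since $\gamma_n$ spends a positive time there. So $\gamma$ stays in $\{f\ge\lambda\}$.

Let $\gamma$ be differentiable at $t$, and use \eqref{eq:usc} with $x_0=\gamma(t)$. Integrate over a short interval adjacent to $t$, let $n\to\infty$, and shrink the interval. This gives $\gamma'(t)^\top u\le\psi+2\theta$. As $u$ and $\theta$ are arbitrary, $\gamma'(t)\in\partial\ell(\gamma(t))$. Hence $\gamma(0)\in R(f)$, a contradiction.
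\end{proof}

The same limit argument shows that $R(f)$ is compact.

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:network}}}]
Let $K\ge1$ bound $|\nabla\ell|$ and $\|D^2\ell\|$ on $W\oplus1$. Put $b=C_1\beta_n^{2/(d+4)}$ and $\theta=37^2Kb$. For $x\in W$ and a unit vector $u$, apply Lemma~\ref{lem:reject} with
\[
E=B(0,b),\qquad y=x-36bu,\qquad t=\tfrac12,\qquad\delta=2\theta b,
\]
and $L(x')=\ell(x)+\nabla\ell(x)^\top(x'-x)+\theta u^\top(x'-y)$.

On both ellipsoids, $|\ell(x')-L(x')+\theta u^\top(x'-y)|\le\theta b$. On $z_0+E$ we have $u^\top(x'-y)\ge17b$. This gives (i). Since $\eta=1304b^2$, both (ii) and $(r+b)^2\le b_0$ hold for small $b$. Since $\delta^2\operatorname{vol}(E)\asymp b^{d+4}$, (iii) holds for large $C_1$.

By \eqref{eq:slope}, $(p-\nabla\ell(x))^\top u\le\theta$ for all $u$ and all accepted $p$. Thus $\hat G(x)\subset B(\nabla\ell(x),\theta)$.

For small $\beta_n$, Theorem~\ref{thm:cover} gives $R(f)\subset\hat R\subset R(f)\oplus r_0$. By \eqref{eq:N}, Lemma~\ref{lem:trap} applies with $S=R(f)$ and $r_1=2\theta/c$.
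\end{proof}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:filament}}}]
Put $A_1=17A+1$ and $\eps=C_1\eps_n$. The constant $C_1\ge1$ will be large and $c_0$ small, both depending only on $d$ and $A$. With $C=2A_1C_1$ we have $\eps\le\sigma$, and (F3) gives $\sigma\le c_0$.

\emph{Step 1: choice of scale.}
Let $x\in W$ with $r=\dist(x,M)>2A_1\eps$. By (F4), $r\le c_0$. Write $x=y+rN$ with $y\in M$ nearest to $x$, and put
\[
u=\min\{r/(2A_1),\sigma\}\ge\eps,\qquad\delta=2\omega(u),\qquad t=A_1u/r,
\]
\[
b_0=u/2,\qquad b^2=\min\{\omega(u),u\}/256 .
\]
Then $\delta\le2$, $t\le1/2$ and $z_0=y+A_1uN$. By (F3), $b^2\ge u^2/(256c_0)$, so $b\ge A_1u$. Let $E$ have semi-axes $b$ in the tangent directions at $y$ and $b_0$ in the normal directions. Let $L(x')=\ell(y)+q_y^\top(x'-y)$.

\emph{Step 2: the hypotheses of Lemma~\ref{lem:reject}.}
On both ellipsoids,
\[
|x'-y|^2\le4b^2\le\min\{\omega(u),u\}/64 .
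\]
On $y+E$, \eqref{eq:tangent} gives $\dist(x',M)\le u$. So $\ell\ge L-\delta$ there, by (F2).

On $z_0+E$, \eqref{eq:ball} gives $\dist(x',M)\ge(A_1-1)u=17Au$. Convexity gives $\omega(17u)\ge17\omega(u)$, so $\ell\le L-16\omega(u)=L-8\delta$ there. This is (i).

Next, $\eta=2A_1ur+8b^2\le u/16=b_0/8$, because $r\le c_0$. If $u=r/(2A_1)$, then $ur=2A_1u^2\le2A_1c_0^2\omega(u)$. If $u=\sigma$, then $ur\le c_0^2=c_0^2\omega(u)$. In both cases $(1+|q_y|)\eta\le2\eta\le2\delta$. This is (ii).

Finally, $e^L\ge f_*/e$ on both ellipsoids. So $\delta^2\operatorname{vol}(E)e^L$ is at least a dimensional constant times $\Psi(u)$. By \eqref{eq:scale}, $\Psi(u)\ge C_1^3\beta_n^2$. This gives (iii).

\emph{Step 3: accepted slopes point towards $M$.}
Suppose first that $(r+b)^2\le b_0$. Since $q_y^\top N=0$, \eqref{eq:slope} gives, for all $p\in\hat G(x)$,
\[
p^\top N\le-\frac{\delta}{tr}=-\frac{2\omega(u)}{A_1u}\le-\frac{2\omega(\eps)}{A_1\eps}<0 .
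\]
Suppose now that $(r+b)^2>b_0$. Then $r>\sqrt u/2$. As $r\le c_0$, this excludes $u=r/(2A_1)$, so $u=\sigma$ and $\delta=2$. By \eqref{eq:value} and (F4), an accepted triple would satisfy
\[
v\le\ell(y)-\frac{6r}{A_1\sigma}<\log(Af_*)-\frac3{A_1\sqrt\sigma}\le\log f_*-\frac{c_0}{\sqrt\sigma}\le\log\lambda .
\]
So $\hat G(x)$ is empty in this case. Lemma~\ref{lem:trap} now gives $\hat R\subset M\oplus2A_1\eps$.

\emph{Step 4: the ridge is $M$.}
By (F2), $\ell|_M$ is continuously differentiable with gradient $q_y$, and $q_y\in\partial\ell(y)$. Since $M$ is compact and has no boundary, every point of $M$ is the endpoint of an integral curve of $y\mapsto q_y$ defined on $(-\infty,0]$. By (F4), $M\subset W\cap\{f\ge\lambda\}$. So $M\subset R(f)$.

On $\En$, which has positive probability, we have $R(f)\subset\hat R\subset M\oplus C\eps_n$ for all large $n$. Letting $n\to\infty$ gives $R(f)\subset M$.
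\end{proof}

\subsection{Lower Bounds}

\begin{proof}[\textnormal{\textbf{Proof of Theorem \ref{thm:lower}}}]
We first assume (F1--4). Constants $C$ depend only on $d$ and $A$.

\emph{Step 1: moving a ridge point.}
Let $y_0\in M$ satisfy $q_{y_0}=0$; a maximizer of $\ell$ on $M$ does. Let $N$ be a unit normal at $y_0$. For $0<\eps\le\sigma$ put
\[
x_1=y_0+\eps N,\qquad\delta=\omega(\eps)\le1,\qquad\theta=\delta/(2A\eps),
\]
and
\[
Q_\pm(x)=\ell(y_0)-2\delta\pm\theta N^\top(x-x_1)+\tfrac14(1+\theta)|x-x_1|^2 .
\]
Let $\tilde\ell=\min\{\ell,Q_+,Q_-\}$ on $B(x_1,2)$, and $\tilde\ell=\ell$ elsewhere.

Let $x\in B(x_1,2)$ and $r=\dist(x,M)$. Convexity gives $\omega(r/A)\ge2\theta r-\delta$. By \eqref{eq:ball}, the normal component of $x-y_0$ has length at most $r+|x-y_0|^2/40$. Combine these facts with (F2), with $|x-y_0|^2\le2|x-x_1|^2+2\eps^2$, and with $\eps^2\le\delta$. The result is
\begin{equation}\label{eq:cap}
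\ell(x)-Q_\pm(x)\le4\delta-\theta r-\tfrac18(1+\theta)|x-x_1|^2 .
\end{equation}
So $0\le\ell-\tilde\ell\le4\delta$. On the set $Z=\{\tilde\ell<\ell\}$ we have
\[
r\le8A\eps\qquad\text{and}\qquad|x-x_1|^2\le32\min\{\delta,2A\eps\}\le1/100 .
\]
The normal component of $x-y_0$ is then at most $C\eps$ on $Z$. Therefore
\[
\operatorname{vol}(Z)\le C\eps^{d-s}\min\{\delta,\eps\}^{s/2}.
\]

The density $\tilde f\propto e^{\tilde\ell}$ belongs to $\F$. Indeed, it is positive and locally Lipschitz. At points outside $Z$, the paraboloid for $\ell$ still works, since $\tilde\ell\le\ell$. At $x\in Z$ we have $\tilde\ell(x)=Q_\pm(x)$ for one of the signs, and $\tilde\ell\le Q_\pm$ on $B(x,1)$. The slope $p=\nabla Q_\pm(x)$ satisfies $|p|\ge\theta-(1+\theta)/20$. So the Hessian $\frac12(1+\theta)I$ of $Q_\pm$ is at most $(1+|p|)I$, as (S) requires.

By (F2), $\ell(x_1)>\ell(y_0)-2\delta$. Thus $\tilde\ell=\min\{Q_+,Q_-\}$ near $x_1$, and $0\in\partial\tilde\ell(x_1)$. By (F4), $x_1\in W$ and $\tilde f(x_1)\ge e^{-2}f_*\ge\lambda$. The constant path shows that $x_1\in R(\tilde f)$, while $\dist(x_1,M)=\eps$.

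\emph{Step 2: testing.}
Suppose that Step 1 is carried out at $m$ points, with disjoint sets $Z_1,\dots,Z_m$. Write the resulting densities as $f_j=f(1-g_j)/(1-\kappa_j)$, where $\kappa_j=\int fg_j$. Here $g_j$ vanishes outside $Z_j$, and $0\le g_j\le\min\{4\delta,1-e^{-4}\}$. Since $f\le Cf_*$ on $Z_j$,
\[
\int\frac{f_j^2}{f}\le1+e^8\int fg_j^2\le1+C\Psi(\eps).
\]
For $i\ne j$,
\[
\int\frac{f_if_j}{f}=\frac{1-\kappa_i-\kappa_j}{(1-\kappa_i)(1-\kappa_j)}\le1 .
\]
So the $\chi^2$-divergence of the mixture $m^{-1}\sum_jf_j^{\otimes n}$ from $f^{\otimes n}$ is at most
\begin{equation}\label{eq:chi}
m^{-1}\bigl(e^{Cn\Psi(\eps)}-1\bigr).
\end{equation}
If \eqref{eq:chi} is at most $0.04$, the total variation distance is at most $0.1$. Under each $f_j$, an honest region contains a point at distance $\eps$ from $M$ with probability at least $1-\alpha$. Under $f$ it then does so with probability at least $0.9-\alpha$.

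\emph{Step 3: cases (a) and (b).}
For (a), take $m=1$. By \eqref{eq:scale}, $n\Psi(\eps)\le c^3$, so \eqref{eq:chi} is at most $0.04$ for small $c$.

For (b), $q_y=0$ on all of $M$. The sets $Z$ have diameter at most $C\sqrt\eps$, and each component of $M$ has diameter at least $1$. So we can take $m\ge\eps^{-1/2}/C$. By (F3) and $f_*\ge1$, we have $\Psi(\eps)\ge\eps^{d+4}$. Hence $m\ge n^{1/(2d+9)}$ for large $n$. Since $n\Psi(\eps)\le c^3\log n$, \eqref{eq:chi} is at most $0.04$ for small $c$ and large $n$.

\emph{Step 4: case (c).}
Now constants may depend on $f$. Let $x_1=y_0+tN$ with $t$ small, and choose $K$ independent of $t$ with $\ell(x_1)>\ell(y_0)-Kt^2$. Repeat the construction with the single function
\[
Q(x)=\ell(y_0)-Kt^2+\tfrac14|x-x_1|^2
\]
in place of $Q_\pm$. On $B(x_1,2)$ we have $\ell-Q\le(K+1)t^2-|x-x_1|^2/8$, which replaces \eqref{eq:cap}.

As before, $\tilde f\in\F$, $x_1\in R(\tilde f)$ and $\int\tilde f^2/f\le1+Ct^{d+4}$. Take $t$ to be a small multiple of $n^{-1/(d+4)}$. Then $\dist(x_1,R(f))\ge c\,n^{-1/(d+4)}$, and Step 2 with $m=1$ completes the proof.
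\end{proof}

\end{document}
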